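# Binary Segment Feedback: Exact Regret Exponents and the Price of Markov Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with binary segment feedback, an agent receives one logistic label for every $L$ steps. The known regret bounds over $K$ episodes scale as $e^{Lr_{\max}/2}\sqrt K$, and the algorithms behind them play Markov policies, since an optimal policy is Markov. We ask whether this restriction costs anything during learning. We fix a Markov decision process (MDP) whose long-run optimal chain is unique and ergodic, and let $L$ grow with $K=e^{\kappa L}$. We determine the exact exponential rate of the regret, both for Markov agents and for agents that remember the current episode. The rates are given by convex programs, and are attained by an algorithm that knows neither rewards nor transitions. The two rates can differ. Up to subexponential factors, Markov agents lose at most $K^{1/9}$, and on a two-state MDP they lose exactly this much: their optimal regret is $K^{7/9}$, against $K^{2/3}$ with memory.

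---

Du et al. (2025) study an episodic MDP in which each episode is cut into $m$ segments of length $L=H/m$. Under binary feedback, a segment with total reward $R$ receives a thumbs up with probability $1/(1+e^{-R})$. When $|R|$ is large, the label is almost deterministic and carries information of order $e^{-|R|}$. This produces the factor $e^{Lr_{\max}/2}$ in their regret bound.

Their lower bound uses an MDP in which every reward is close to $r_{\max}$, so every label is saturated whatever the agent does. In other MDPs the agent has some control over saturation. It can give up reward in order to bring $R$ near zero, and this is most useful when the segment has already started unusually badly. A Markov policy cannot recognize such a start. We therefore ask: *If the optimal policy is Markov, how much regret does an agent lose by playing only Markov policies?*

Worst-case bounds cannot answer this question, because both kinds of agent are equally helpless on the worst instance. We need the regret on each individual MDP, which is governed by exponentially rare segments. Our contributions are as follows.

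1. We give matching upper and lower bounds on the regret exponent for both kinds of agent and every $\kappa>0$. Near an MDP with tied optimal policies, the optimal Markov regret is
$$\min\big\{K,\ e^{\gamma L/3}K^{2/3},\ e^{\gamma^*L/2}\sqrt K\big\}\,e^{o(L)},$$
where $\gamma\le\gamma^*\le r_{\max}$ are large-deviation rates of the MDP. Without ties, the regret is $\min\{K,e^{\gamma L}\}e^{o(L)}$.
2. We design an algorithm, $\mathtt{SegProbe}$, that attains these exponents without being given them. It explores after the beginnings of segments that it has rarely explored from before.
3. We characterize when memory improves the exponent, and prove that the largest possible gain is $K^{1/9}$.

## 1 Related Work

The closest works are Du et al. (2025) and its extension to linear MDPs by Liu et al. (2026). Both prove upper bounds with the factor $e^{Lr_{\max}/2}\sqrt K$, and the latter matches this factor in a worst-case lower bound. These bounds are trivial for $K\le e^{Lr_{\max}}$. All algorithms in both papers play Markov policies, so our Markov lower bound applies to their equal-segment algorithms. Under sum feedback, Markov agents already achieve regret $\tilde O(\mathrm{poly}(H)\sqrt K)$ (Efroni et al., 2021; Du et al., 2025; Zhang et al., 2025).

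Non-Markov policies arise in Chatterji et al. (2021) and Mutti et al. (2022) because their objectives are nonlinear in the trajectory. Our objective is the ordinary expected return, and memory serves only to collect information.

Abeille et al. (2021) prove local minimax bounds for logistic bandits, with regret measured after the sigmoid. Chen et al. (2025) avoid saturation in preference feedback by improving the comparator, an option that absolute labels do not offer. The rate $K^{2/3}$ for costly information is familiar from partial monitoring (Bartók et al., 2014). Exploring at favorable moments appears in opportunistic bandits (Wu et al., 2018).

Our algorithm builds on optimistic maximum likelihood estimation (Liu et al., 2022) and policy certificates (Dann et al., 2019). The analysis uses the method of types (Dembo and Zeitouni, 1998), and our convex programs resemble the variational formulas of risk-sensitive control (Anantharam and Borkar, 2017).

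## 2 Formulation

There are $S$ states, $A\ge2$ actions and a known initial distribution $\rho$. A model $M=(p,r)$ consists of a transition kernel and a reward $r\in[-r_{\max},r_{\max}]^{SA}$. We write $\|M-M'\|$ for the largest entrywise difference. Let $\mathcal N_\delta$ be the set of models within distance $\delta$ of $M$ whose kernel has the same support as $p$.

For a path $\tau$, the vector $\phi^\tau$ counts the visits to each state-action pair, and $v(\tau):=(\phi^\tau)^\top v$ for $v\in\mathbb R^{SA}$. For a policy $\pi$, let $\phi^\pi$ be the expected visitation vector of an episode. Put $V^\pi_M:=(\phi^\pi)^\top r$ and $V_M^*:=\max_\pi V^\pi_M$.

**Binary Segment Feedback.** An episode has $H=mL$ steps and consists of segments $\tau_1,\dots,\tau_m$ of length $L$. The agent observes all transitions and conditionally independent labels $y_i\sim\mathrm{Ber}(\mu(r(\tau_i)))$, where $\mu(t)=1/(1+e^{-t})$.

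**Agents.** Before episode $k$, an agent chooses a policy $\pi^k$ using past episodes and internal randomness. A *Markov agent* chooses a map from (state, step) to actions. A *history-dependent agent* may let the action depend on all earlier states and actions of the episode. The internal randomness covers randomized policies of either kind. The regret is $\mathcal R(K):=\sum_{k\le K}(V^*_M-V_M^{\pi^k})$.

**Long Segments.** We fix $M$ and $\kappa>0$, and let $L\to\infty$ with $K=\lceil e^{\kappa L}\rceil$ and $\log m=o(L)$. This includes trajectory feedback, where $m=1$.

**Regular MDPs.** We call $M$ *regular* if the average-reward Bellman equation
$$\bar r+b(s)=\max_a\{r(s,a)+p(\cdot|s,a)^\top b\}\tag{1}$$
has a solution with two properties. All actions in the set $O(s)$ of maximizers share one transition row $P^*(s,\cdot)$, and $P^*$ is irreducible and aperiodic. Nothing is assumed about other policies. Fix $n_0\ge1$ such that $(P^*)^n$ is positive for all $n\ge n_0$.

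We consider two kinds of regular MDP.

- $M$ is *strict* if the optimal action is unique for every state and every number of remaining steps.
- $M$ is *tied* if there is $c>0$ such that, for all large $H$, two optimal policies satisfy $\|\phi^\pi-\phi^{\pi'}\|_1\ge c$.

Almost every $(p,r)$ is strict, since almost every $p$ is positive and each tie is one of countably many nontrivial algebraic equations. As in bandits, guarantees that do not depend on gaps are decided near ties. Any regular MDP becomes tied if an action in some $O(s)$ is duplicated.

## 3 Reinforcement Learning with Long Binary Segments

### 3.1 Regret Exponents

An *edge* is a triple $(s,a,s')$ with $p(s'|s,a)>0$. It is *optimal* if $a\in O(s)$. For a nonnegative vector $x$ on edges, let $|x|$ be its total mass, let $x(s,a):=\sum_{s'}x(s,a,s')$, and define
$$r(x):=\sum_{s,a}x(s,a)r(s,a),\qquad D(x):=\sum_{s,a,s'}x(s,a,s')\log\frac{x(s,a,s')}{x(s,a)\,p(s'|s,a)} .$$
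The function $D$ is nonnegative, continuous, convex and positively homogeneous. We call $x$ a *circulation* if inflow equals outflow at every state. Define
$$\gamma:=\min_{\text{circulations }z,\ |z|=1}\{D(z)+|r(z)|\},$$
and let $\gamma^*$ be the same minimum over circulations on optimal edges.

The best policy collects information of about $e^{-\gamma L}$ per episode, and optimal play collects about $e^{-\gamma^*L}$. The stationary edge distribution of any stationary policy has $D=0$. Hence $\gamma\le\gamma^*\le|\bar r|\le r_{\max}$, and $\gamma=0$ whenever two stationary policies have average rewards of opposite signs.

A *plan* is a pair $(x,z)$ of circulations with $|x|+|z|=1$ and $x$ supported on optimal edges. It describes a segment that follows $x$ under optimal play and then follows $z$ under exploration. We associate with it
$$d:=D(x),\qquad j:=D(z)+|r(x+z)| .$$
The required beginning occurs with probability about $e^{-dL}$, and exploring after it yields information of about $e^{-jL}$. Subadditivity of $D$ gives $d+j\ge\gamma$. The two regret exponents are
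$$E_{\rm Mar}:=\min\Big\{\kappa,\ \frac{2\kappa+\gamma}3,\ \frac{\kappa+\gamma^*}2\Big\},$$
$$E_{\rm hist}:=\min\Big\{\kappa,\ \min_{\text{plans}}\max\Big\{\frac{2\kappa+j}3,\frac{\kappa+d+j}2\Big\},\ \frac{\kappa+\gamma^*}2\Big\}.$$
The minimization over plans is a convex program. Restricting it to $x=0$ turns $E_{\rm hist}$ into $E_{\rm Mar}$.

### 3.2 Algorithm $\mathtt{SegProbe}$ for Unknown Transition

Let $\mathcal G$ be the set of models in which all entries of $p$ and $r/r_{\max}$ are multiples of $(KH)^{-2}$. Let $\beta:=\log(K|\mathcal G|)=O(L)$.

**Algorithm 1** $\mathtt{SegProbe}$

**Input:** $K$ and the switching times $U=\{0,1,\dots,L-1,\infty\}$. Set $G_0=0$, and $N(\phi)=0$ for every visitation vector $\phi$.

For $k=1,\dots,K$:

1. Let $\mathcal C_k$ be the set of models in $\mathcal G$ whose log-likelihood on the past transitions and labels is within $\beta$ of the maximum over $\mathcal G$.
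2. Take a model of largest optimal value in $\mathcal C_k$. Let $\hat\pi^k$ be a Markov policy that is optimal for it at every state and step.
3. Set $g_k=\max_{M'\in\mathcal C_k}(V^*_{M'}-V^{\hat\pi^k}_{M'})$ and $G_k=G_{k-1}+g_k$.
4. Draw $u$ uniformly from $U$. For each $s$, independently draw $\sigma(\cdot|s)$ uniformly from the simplex over actions.
5. Follow $\hat\pi^k$. If $u<\infty$ and the visitation vector $\phi$ of the first $u$ steps has $N(\phi)<G_k$, start a *probe*: increase $N(\phi)$ by one and follow $\sigma$ from step $u+1$ on.

With high probability, $G_k$ bounds the regret of the optimistic policies so far. Each visitation vector receives this many probes. There are only polynomially many vectors, so probing raises the regret by a polynomial factor. Common beginnings soon use up their quota, while rare ones remain available.

With $U=\{0,\infty\}$, the decision to probe is made before the episode starts. We call this the *Markov version*.

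**Theorem 3.1.** *Let $M$ be regular and $\varepsilon>0$. There is $\delta>0$ such that, for all large $L$ and every true model in $\mathcal N_\delta$,*
$$\mathbb E\,\mathcal R(K)\le e^{(E+\varepsilon)L}.$$
*Here $E=E_{\rm hist}$ for $\mathtt{SegProbe}$ and $E=E_{\rm Mar}$ for its Markov version. If $M$ is strict, both versions achieve $E=\min\{\kappa,\gamma\}$.*

The middle term of $E_{\rm hist}$ has a simple interpretation. Making $B$ probes according to a plan costs about $B$ and gives accuracy $\sqrt{e^{jL}/B}$. The regret is then $B+K\sqrt{e^{jL}/B}$, subject to the supply constraint $B\le Ke^{-dL}$. The unconstrained optimum has exponent $(2\kappa+j)/3$. When the constraint binds, the exponent is $(\kappa+d+j)/2$.

### 3.3 Regret Lower Bounds for Known Transition

The next result holds even for agents that are told $M$.

**Theorem 3.2.** *Let $M=(p,r)$ be tied with $\|r\|_\infty<r_{\max}$, and let $\varepsilon,\delta>0$. For all large $L$ and every history-dependent agent, there is $r'$ with $\|r'-r\|_\infty\le\delta$ such that*
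$$\mathbb E\,\mathcal R(K)\ge e^{(E_{\rm hist}-\varepsilon)L}\quad\text{on }(p,r').$$
*For Markov agents, the same holds with $E_{\rm Mar}$.*

Thus $E_{\rm hist}$ and $E_{\rm Mar}$ are the exact local minimax exponents at such an MDP, whether or not the transitions are known.

*Proof Sketch.* Split each segment at its first action outside $O$. The two pieces form an approximate plan. The number of segments that follow this plan is limited both by the supply $Ke^{-dL}$ and by the regret, and each gives information $e^{-jL}$. This bounds the total information, so a small perturbation that breaks the tie goes undetected. A deterministic Markov policy that leaves $O$ with positive probability does so with constant probability. It therefore cannot reserve its cost for rare beginnings. The full proof is in Appendix B. $\square$

For strict MDPs, the obstacle is that the labels are all equal for about $e^{\gamma L}$ episodes.

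**Theorem 3.3.** *Let $M=(p,r)$ be strict with $\gamma>0$. There is a reward $r'$ with the same value of $\gamma$ such that, for every $\varepsilon>0$ and all large $L$, every agent has expected regret at least $e^{(\min\{\kappa,\gamma\}-\varepsilon)L}$ on $(p,r)$ or on $(p,r')$.*

## 4 The Price of Markov Policies

**Theorem 4.1.** *Let $M$ be regular.*

1. *For every $\kappa$, we have $0\le E_{\rm Mar}-E_{\rm hist}\le\kappa/9$.*
2. *The difference is positive for some $\kappa$ if and only if $\gamma<\gamma^*$ and some plan has $j<\gamma$. In that case it is positive for all $\kappa\in(\gamma,3\gamma^*-2\gamma]$.*
3. *There are a tied MDP with two states and three actions, and a value of $\kappa$, for which $E_{\rm Mar}=7\kappa/9$ and $E_{\rm hist}=2\kappa/3$.*

*Proof.* (1) The lower bound follows from the last sentence of Section 3.1. If the difference is positive, then $E_{\rm hist}$ equals its middle term, which is at least $\max\{2\kappa/3,(\kappa+\gamma)/2\}$. Since $E_{\rm Mar}\le(2\kappa+\gamma)/3$, the difference is at most $\min\{\gamma/3,(\kappa-\gamma)/6\}\le\kappa/9$.

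(2) If $\gamma=\gamma^*$, the middle term is at least $(\kappa+\gamma^*)/2$. If all plans have $j\ge\gamma$, it is at least $(2\kappa+\gamma)/3$. In both cases the exponents agree.

Otherwise, take $\kappa$ in the stated range, where $E_{\rm Mar}=(2\kappa+\gamma)/3>(\kappa+\gamma)/2$. Start from a plan $(0,z)$ with $j=\gamma$, and mix in a small amount of a plan with $j<\gamma$. By convexity the mixture has $j<\gamma$, and by continuity its $d+j$ is close to $\gamma$. Both entries of the maximum are then below $E_{\rm Mar}$.

(3) The states are $+$ and $-$, and $r_{\max}=3$. Two identical actions $a_1,a_2$ lead to a uniformly random state. They pay $\log 9$ at $+$ and $-\log(16/9)$ at $-$. A third, idle action keeps the state and pays $c_0:=\log(18/17)$. Equation (1) holds with $b(s)=r(s,a_1)$ and $\bar r=\log(9/4)>c_0$. So $O(s)=\{a_1,a_2\}$ and the MDP is tied.

Let $x$ be a unit circulation on optimal edges, with state distribution $w$. Convexity gives $D(x)\ge\mathrm{KL}(w\|\mathrm{unif})$, so the Gibbs inequality yields
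$$D(x)+t\,r(x)\ge-\log\frac{9^{-t}+(16/9)^t}2 .$$
At $t=1/2$ this gives $\gamma^*\ge\log(6/5)>3c_0$. At $t=1$ the right side is $c_0$. Every circulation is a circulation on optimal edges plus idle loops, so $\gamma\ge c_0$.

Now let $w=(\frac1{17},\frac{16}{17})$ and $x_1(s,a_1,s')=w(s)w(s')$. Then $r(x_1)<0$ and $D(x_1)=c_0-r(x_1)$. Put $x=c_0x_1/D(x_1)$, and let $z$ be an idle loop carrying the remaining mass. This plan has $j=0$ and $d=c_0$. Hence $\gamma=c_0$, and the middle term equals its lower bound $\max\{2\kappa/3,(\kappa+\gamma)/2\}$. The exponents are as follows.

| Range of $\kappa$ | $E_{\rm Mar}$ | $E_{\rm hist}$ |
|---|---|---|
| $(0,\gamma]$ | $\kappa$ | $\kappa$ |
| $[\gamma,3\gamma]$ | $(2\kappa+\gamma)/3$ | $(\kappa+\gamma)/2$ |
| $[3\gamma,3\gamma^*-2\gamma]$ | $(2\kappa+\gamma)/3$ | $2\kappa/3$ |
| $[3\gamma^*-2\gamma,3\gamma^*]$ | $(\kappa+\gamma^*)/2$ | $2\kappa/3$ |
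| $[3\gamma^*,\infty)$ | $(\kappa+\gamma^*)/2$ | $(\kappa+\gamma^*)/2$ |

Taking $\kappa=3\gamma$ proves the claim. $\square$

In this example, an agent with memory can play optimally until bad luck makes the running sum so negative that idling would finish the segment at zero. It then idles, and receives an informative label each time it pays. A Markov agent pays for about $e^{\gamma L}$ episodes per informative label.

## 5 Conclusion

We determined the regret exponents of binary segment feedback on strict and tied MDPs. The worst-case scale $r_{\max}$ is replaced by large-deviation rates of the MDP. Memory within an episode is unnecessary for acting optimally, but it is worth up to $K^{1/9}$ in regret.

Our results concern exponents. The subexponential factors depend on the MDP, and $\mathtt{SegProbe}$ is not computationally efficient. We also do not cover ties between long-run optimal actions with different transitions, or optimal chains that are reducible or periodic.

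# Appendix

Throughout, $M$ is regular, and $c,C$ are positive constants that do not depend on $L$. The constants $n_1,\delta_0,\Delta$ come from Lemma C.1. A Markov policy is *good* if $\pi_h(s)\in O(s)$ for all $s$ and all $h\le H-n_1$.

## A Proof for the Regret Upper Bound

Fix a small $\eta>0$. We write $X\lesssim Y$ if $X\le e^{C\eta L}Y$ for all large $L$, where $C$ does not depend on $\eta$ and $\delta$ is small enough given $\eta$. This notation absorbs $\beta$ and all polynomials in $H$.

Let $M^\circ=(p^\circ,r^\circ)\in\mathcal N_\delta$ be the true model. Round it to a model in $\mathcal G$ with the same support, at distance $O((KH)^{-2})$. The law of the whole interaction moves by $O(1/(KH))$ in total variation, and each value moves by $O(K^{-2})$. The expected regret thus changes by $O(1)$. After adjusting $\delta$, we may assume $M^\circ\in\mathcal G$.

Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. Let $I_k(M')$ be the squared Hellinger distance $1-\int\sqrt{dP^\circ\,dP'}$ between the conditional laws of $(u,\sigma,\text{trajectory},\text{labels})$ in episode $k$ under $M^\circ$ and $M'$. For $M'=(p',r')$, write
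$$v:=r'-r^\circ,\qquad \xi(s,a):=\|p'(\cdot|s,a)-p^\circ(\cdot|s,a)\|_1 .$$
The first two lemmas use standard arguments (Liu et al., 2022; Foster et al., 2021).

**Lemma A.1.** *With probability at least $1-2/K$, for all $k$ we have $M^\circ\in\mathcal C_k$, and $\sum_{l<k}I_l(M')\le2\beta$ for all $M'\in\mathcal C_k$.*

*Proof.* Let $Z_k$ be the log-likelihood ratio of $M'$ to $M^\circ$ before episode $k$. Both $e^{Z_k}$ and $\exp(Z_k/2+\sum_{l<k}I_l(M'))$ are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, with probability at least $1-2/K$ they stay below $e^\beta$ for all $M'\in\mathcal G$. The first bound gives $M^\circ\in\mathcal C_k$. The second gives the remaining claim, since $Z_k\ge-\beta$ for $M'\in\mathcal C_k$. $\square$

**Lemma A.2.** *For every segment $i$ and step $h$,*
$$I_k(M')\gtrsim\mathbb E_k\big[e^{-|r^\circ(\tau_i)|}v(\tau_i)^2\big],\qquad I_k(M')\gtrsim\mathbb E_k\big[\xi(s_h,a_h)^2\big].$$

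*Proof.* Let $P,Q$ be laws of a pair $(X,Y)$. By the triangle inequality and data processing, the Hellinger distance from $P$ to $P_XQ_{Y|X}$ is at most twice that from $P$ to $Q$. So the squared distance between the conditional laws of $Y$, averaged under $P_X$, is at most four times the squared distance between $P$ and $Q$.

Taking $Y=s_{h+1}$ and $X=(s_h,a_h)$ gives the second claim. For the first, take $Y=y_i$ and $X=\tau_i$. The squared distance between $\mathrm{Ber}(\mu(t))$ and $\mathrm{Ber}(\mu(t'))$ is at least $ce^{-|t|}\min\{1,(t-t')^2\}$. Indeed, we may assume $t\le0$, and then the increasing function $\sqrt\mu$ has derivative at least $ce^{t/2}$ on $[t-1,t+1]$. Since $|v(\tau_i)|\le2Lr_{\max}$, removing the minimum costs a polynomial factor. $\square$

**Lemma A.3 (Information from Probes).** *For every plan there are an integer $0\le u<L$ and a set $\Phi$ of visitation vectors of $u$-step paths with the following properties.*

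*(a) Under any good policy, the vector of the first $u$ steps lies in $\Phi$ with probability $\gtrsim e^{-dL}$. If $x=0$, then $u=0$ and $\Phi=\{0\}$.*

*(b) Let $q_k$ be the conditional probability that episode $k$ starts a probe from a vector in $\Phi$. Then $I_k(M')\gtrsim q_ke^{-jL}\|M'-M^\circ\|^2$.*

*Proof.* If $z=0$, replace the plan by $((1-t)x,tx)$, with $t>0$ so small that $d$ and $j$ move by at most $\eta$. Let $u=\lfloor|x|L\rfloor$. Let $\Phi$ consist of the vectors of $u$-step paths with $|\phi^\top r^\circ-Lr(x)|\le2\eta L$. For $x\ne0$, part (a) is Lemma C.2 applied to $x/|x|$.

For (b), condition on a probe starting from $\Phi$. The policy $\sigma$ is independent of this event and of the first $u$ steps. With constant probability, it lies in the set that Lemma C.2 provides for $z/|z|$. Then, with probability $\gtrsim e^{-D(z)L}$, the next $L-u-n_2$ steps have reward within $2\eta L$ of $Lr(z)$. Here $n_2$ is the constant of Lemma C.4.

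By that lemma, some choice of the last $n_2$ edges gives $|v(\tau_1)|\ge c\|v\|_\infty$. This choice has conditional probability bounded below. On the resulting event, $|r^\circ(\tau_1)|\le L|r(x+z)|+5\eta L$. Lemma A.2 now gives $I_k(M')\gtrsim q_ke^{-jL}\|v\|_\infty^2$.

Under the same $\sigma$, every pair $(s,a)$ occurs at step $L$ with probability bounded below. Hence also $I_k(M')\gtrsim q_k\|\xi\|^2_\infty$. $\square$

The next lemma shows that a good policy can be evaluated from its own labels, even when the informative labels come from very atypical segments.

**Lemma A.4 (Information from Good Policies).** *For every good $\pi$ and every $v$, in the model $M^\circ$,*
$$\max_i\ \mathbb E^\pi\big[e^{-|r^\circ(\tau_i)|}v(\tau_i)^2\big]\gtrsim e^{-\gamma^*L}\big((\phi^\pi)^\top v\big)^2 .$$

*Proof.* Choose $i$ with $|\mathbb E^\pi v(\tau_i)|\ge|(\phi^\pi)^\top v|/m$. Let $\Omega$ be the set of state sequences $\omega=(s_1,\dots,s_H)$ of positive probability. On $\Omega$, the function $f:=v(\tau_i)$ is a sum of functions of single coordinates. Let $\omega^\star$ attain $F:=\max_\Omega|f|\ge|\mathbb E^\pi f|$.

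We claim that there is a window of $O(1)$ consecutive times such that every $\omega\in\Omega$ can be changed inside it to a sequence in $\Omega$ with $|f|\ge F/(4H)$.

Choose times $t_1<\dots<t_J=H-n_1$ spaced $n_0$ apart, with $1\le t_1\le n_0$. Put $t_\ell=0$ for $\ell\le0$ and $t_\ell=H+1$ for $\ell>J$. For $1\le\ell<J$, let $[\omega,\omega']_\ell\in\Omega$ follow $\omega$ up to $t_\ell$ and $\omega'$ from $t_{\ell+1}$ on, joined by a bridge that depends only on $\ell$ and its endpoints. Such a bridge exists because $\pi$ is good and $(P^*)^{n_0}$ is positive. Set $[\omega,\omega']_\ell=\omega'$ for $\ell\le0$ and $[\omega,\omega']_\ell=\omega$ for $\ell\ge J$.

The claim is trivial if $|f|\ge F/2$ everywhere. Otherwise, pick $\omega'$ with $|f(\omega')|<F/2$. The sequences $\omega^{\ell}:=[\omega^\star,\omega']_\ell$, for $0\le\ell\le J$, lead from $\omega'$ to $\omega^\star$. So some $\ell$ has $|f(\omega^\ell)-f(\omega^{\ell-1})|\ge F/(2H)$, and these two sequences differ only inside $(t_{\ell-1},t_{\ell+1})$. For any $\omega\in\Omega$, consider
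$$\big[[\omega,\omega^{\ell}]_{\ell-2},\ \omega\big]_{\ell+1}\quad\text{and}\quad\big[[\omega,\omega^{\ell-1}]_{\ell-2},\ \omega\big]_{\ell+1}.$$
Both agree with $\omega$ outside $(t_{\ell-2},t_{\ell+2})$. They use the same bridges, so their values of $f$ differ by $f(\omega^\ell)-f(\omega^{\ell-1})$. One of them proves the claim.

This modification is $O(1)$-to-one. It changes the probability of a sequence by a bounded factor, and changes $r^\circ(\tau_i)$ by $O(1)$. Therefore
$$\mathbb E^\pi\big[e^{-|r^\circ(\tau_i)|}f^2\big]\ge c\,F^2H^{-2}\,\mathbb E^\pi e^{-|r^\circ(\tau_i)|}.$$
Finally, apply Lemma C.2 to the first $L-n_1$ steps of segment $i$, with the circulation that attains $\gamma^*$. It shows that the last expectation is $\gtrsim e^{-\gamma^*L}$. $\square$

*Proof of Theorem 3.1.* There are at most $L^{SA}(G_K+1)$ probes, and each changes the return by at most $2Hr_{\max}$. When $M^\circ\in\mathcal C_k$, the suboptimality of $\hat\pi^k$ is at most $g_k$. It therefore suffices to show $G_K\lesssim e^{EL}$ with probability $1-O(1/K)$, and then to take $\eta$ small.

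The bound $G_K\le2KHr_{\max}$ always gives the exponent $\kappa$. So assume $\kappa>\gamma$, in which case $E\ge\gamma$. We work on the event of Lemma A.1.

Let $w_k:=\max_{M'\in\mathcal C_k}\|M'-M^\circ\|$, and let $\phi_k$ be the visitation vector of $\hat\pi^k$ in $M^\circ$. Optimism and the value difference identity give
$$g_k\le2\max_{M'\in\mathcal C_k}\big|V^{\hat\pi^k}_{M'}-V^{\hat\pi^k}_{M^\circ}\big|\le2\max_{M'\in\mathcal C_k}\big(|\phi_k^\top v|+Hr_{\max}\,\phi_k^\top\xi\big)\lesssim w_k.\tag{2}$$

*Step 1: accuracy from probes.* Fix a plan and its set $\Phi$. Let $X_k$ count the probes from $\Phi$ before episode $k$. The process $\exp(X_k-2\sum_{l<k}q_l)$ is a supermartingale. So with probability at least $1-1/K$,
$$X_k\le2\sum_{l<k}q_l+\log K\quad\text{for all }k.$$
We assume this for the two plans used below.

Suppose that $G_t\ge B\ge2\log K$, and that either $x=0$ or all $\hat\pi^l$ with $l\ge t$ are good. Let $k>t$. If some $\phi\in\Phi$ has $N(\phi)\ge G_l$ at the start of an episode $l\in[t,k)$, then $X_k\ge B$, so $\sum_{l<k}q_l\ge B/4$. Otherwise, Lemma A.3(a) gives $q_l\gtrsim e^{-dL}$ for every $l\in[t,k)$. In both cases, Lemmas A.1 and A.3(b) yield
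$$w_k^2\lesssim\frac{e^{jL}}B+\frac{e^{(d+j)L}}{k-t}.\tag{3}$$
When $x=0$, this also holds for the Markov version.

*Step 2: localization.* Use a plan with $x=0$ and $j=\gamma$. Let $B_0=\lceil e^{(\gamma+C_0\eta)L}\rceil$, let $t$ be the first episode with $G_t\ge B_0$, and let $k_0=t+B_0$. If $t$ does not exist or $k_0>K$, then $G_K\lesssim e^{\gamma L}$ and we are done.

Otherwise $G_{k_0}\lesssim e^{\gamma L}$. For a large enough constant $C_0$, Eq. (3) gives $w_k\le e^{-\eta L}$ for all $k\ge k_0$. All models in $\mathcal C_k$ are then within $\delta_0$ of $M$, so $\hat\pi^k$ is good by Lemma C.1. If $M$ is strict, the same lemma gives $g_k=0$, which settles that case.

*Step 3: the middle term.* Take the plan that attains the middle term, subject to $x=0$ for the Markov version. Let $B=e^{(2\kappa+j)L/3}$, and let $t\ge k_0$ be the first episode with $G_t\ge B$, or $t=K$ if there is none. Then $G_t\lesssim e^{\gamma L}+B$. Summing Eqs. (2) and (3) over $k>t$ gives
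$$G_K\lesssim e^{\gamma L}+B+K\sqrt{e^{jL}/B}+\sqrt{Ke^{(d+j)L}}\lesssim e^{(2\kappa+j)L/3}+e^{(\kappa+d+j)L/2}.$$

*Step 4: the last term.* Each episode has $u=\infty$ with probability $1/|U|$. For $l\ge k_0$, Lemmas A.2 and A.4 and Jensen's inequality therefore give
$$I_l(M')\gtrsim e^{-\gamma^*L}\big((\phi_l^\top v)^2+(\phi_l^\top\xi)^2\big).$$
Let $\Sigma_k=H^2\,\mathrm{Id}+\sum_{k_0\le l<k}\phi_l\phi_l^\top$. By Lemma A.1, $\|v\|^2_{\Sigma_k}+\|\xi\|_{\Sigma_k}^2\lesssim e^{\gamma^*L}$ for all $M'\in\mathcal C_k$. Hence Eq. (2) gives $g_k\lesssim e^{\gamma^*L/2}\|\phi_k\|_{\Sigma_k^{-1}}$.

Since $\|\phi_k\|_2\le H$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{k\ge k_0}\|\phi_k\|^2_{\Sigma_k^{-1}}\le2SA\log(1+K)$. By Cauchy–Schwarz, $G_K\lesssim e^{(\kappa+\gamma^*)L/2}$. $\square$

## B Proofs for the Regret Lower Bounds

Let $E=E_{\rm hist}$ for history-dependent agents and $E=E_{\rm Mar}$ for Markov agents. All $o(L)$ terms below are uniform over agents.

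**Lemma B.1.** *If an agent has expected regret at most $e^{EL}$ on $M$, then*
$$\mathcal I:=\mathbb E_M\sum_{k\le K}\sum_{i\le m}e^{-|r(\tau^k_i)|}\le e^{2(\kappa-E)L+o(L)}.$$

*Proof.* Discard the last $n_1$ steps of each segment. This changes $\mathcal I$ by a bounded factor. The expected regret is the expected sum of the gaps of the actions played. By Lemma C.1, the expected number of retained steps with an action outside $O$ is at most $e^{EL}/\Delta$.

A path has only polynomially many possible vectors of edge counts. Each violates flow conservation by at most one at every state. By compactness, these vectors divided by $L$ are uniformly within $o(1)$ of circulations, and optimal edges can be preserved in this approximation. By continuity of $D$ and Lemma C.3, a single segment satisfies, under any policy,
$$\mathbb E\,e^{-|r(\tau)|}\le e^{-\gamma L+o(L)},\qquad\mathbb E\big[e^{-|r(\tau)|}\mathbf 1\{\tau\text{ uses only optimal edges}\}\big]\le e^{-\gamma^*L+o(L)}.\tag{4}$$
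So the segments that use only optimal edges contribute at most $e^{(\kappa-\gamma^*)L+o(L)}$. This is within the claimed bound because $E\le(\kappa+\gamma^*)/2$.

*History-dependent agents.* Split every other segment just before its first action outside $O$. Let $\nu_1,\nu_2$ be the edge counts of the two pieces. Fix their values, and take a plan within $o(1)$ of $(\nu_1/L,\nu_2/L)$.

By Lemma C.3 and the regret bound, the expected number of such segments whose first piece has counts $\nu_1$ is at most $\min\{Kme^{-D(\nu_1)},e^{EL}/\Delta\}$. Given the history through the first action outside $O$, the second piece has counts $\nu_2$ with probability at most $e^{-D(\nu_2)}$. The pair $(\nu_1,\nu_2)$ therefore contributes at most
$$\exp\big(\min\{\kappa-d-j,\ E-j\}L+o(L)\big).$$
By the definition of $E_{\rm hist}$, either $E\le(\kappa+d+j)/2$ or $E\le(2\kappa+j)/3$. In both cases the minimum is at most $2(\kappa-E)$. Summing over the polynomially many pairs proves the claim.

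*Markov agents.* The positive entries of the vectors $\rho(P^*)^n$, $n\ge0$, are bounded below by some $c>0$, because $(P^*)^{n_0}$ is positive. Suppose that a deterministic Markov policy leaves $O$ with positive probability at some step $h\le H-n_1$. At the first such step, the state has law $\rho(P^*)^{h-1}$. The policy is therefore suboptimal by at least $c\Delta$.

The expected number of episodes with such a policy is thus at most $e^{EL}/(c\Delta)$. By Eq. (4), they contribute at most $e^{(E-\gamma)L+o(L)}$. This suffices because $E\le(2\kappa+\gamma)/3$. $\square$

*Proof of Theorem 3.2.* If the expected regret on $M$ exceeds $e^{EL}$, take $r'=r$. Otherwise, let $\pi,\pi'$ be the two policies in the definition of a tied MDP, and let $v$ be the sign vector of $\phi^\pi-\phi^{\pi'}$. Put
$$\zeta=e^{-(\kappa-E+\varepsilon/2)L},\qquad r_\pm=r\pm\zeta v .$$
Since $E\le\kappa$, both rewards are admissible and within $\delta$ of $r$ for large $L$.

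For $|t'-t|\le1$, Taylor's theorem and $\mu'(t)\le e^{-|t|}$ give
$$\mathrm{KL}\big(\mathrm{Ber}(\mu(t))\,\|\,\mathrm{Ber}(\mu(t'))\big)\le\tfrac e2(t-t')^2e^{-|t|}.$$
By the chain rule and Lemma B.1, the divergence from the interaction under $r$ to that under $r_\pm$ is at most $\frac e2\zeta^2L^2\mathcal I\to0$.

For any policy $\tilde\pi$, its suboptimalities under $r_+$ and $r_-$ sum to at least
$$(\phi^\pi)^\top r_++(\phi^{\pi'})^\top r_--2(\phi^{\tilde\pi})^\top r\ge\zeta\|\phi^\pi-\phi^{\pi'}\|_1\ge c\zeta .$$
So, for one of the two signs, the regret measured with that reward is at least $c\zeta K/2$ with probability at least $1/2$ under $r$. By Pinsker's inequality, this event has probability at least $1/4$ under that reward itself. The expected regret there is at least $c\zeta K/8\ge e^{(E-\varepsilon)L}$. $\square$

*Proof of Theorem 3.3.* Let $z_0$ be the stationary edge distribution of the uniformly random policy. It is positive on all edges, and $D(z_0)=0$. Strictness implies that $r$ is not constant, so $0<\gamma\le|r(z_0)|<r_{\max}$.

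Let $\chi$ be the sign of $r(z_0)$, and define the continuous function
$$\psi(r'):=\min_{\text{circulations }z,\ |z|=1}\{D(z)+(\chi r'(z))^+\}.$$
If $\chi r'(z_0)\ge0$, then $\psi(r')$ equals the value of $\gamma$ for $r'$. Indeed, any $z$ with $\chi r'(z)<0$ can be mixed with $z_0$ to make its reward zero without increasing $D$. This applies to $r$, and to every $r'$ with $\psi(r')>0$.

For each $s$, fix an action $a'(s)$ other than the unique maximizer of $r(s,\cdot)$. Consider the admissible rewards whose unique maximizer at every $s$ is $a'(s)$. They form a convex set whose closure contains the constants $0$ and $\chi r_{\max}$, where $\psi$ equals $0$ and $r_{\max}$. Hence the set contains some $r'$ with $\psi(r')=\gamma$.

Call a label *unusual* if it is $0$ when $\chi=1$, or $1$ when $\chi=-1$. A segment with reward $R$ gets an unusual label with probability at most $e^{-(\chi R)^+}$. As in Eq. (4), each label is then unusual with probability at most $e^{-\gamma L+o(L)}$, under both $r$ and $r'$. So the two laws of the first $K'=\min\{K,\lceil e^{(\gamma-\varepsilon/2)L}\rceil\}$ episodes are within $o(1)$ in total variation.

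At the last step, every action has gap at least $c$ under $r$ or under $r'$. The two suboptimalities of any policy thus sum to at least $c$. As in the previous proof, one of the two expected regrets is at least $cK'/8$. $\square$

## C Technical Tools

The *gap* of an action is $V_h^*(s)-Q_h^*(s,a)$, and $\mathrm{sp}(w):=\max w-\min w$.

**Lemma C.1 (Stability of Optimal Actions).** *There are $n_1,\delta_0,\Delta>0$ such that, in every model within $\delta_0$ of $M$, each $a\notin O(s)$ has gap at least $\Delta$ whenever more than $n_1$ steps remain. If $M$ is strict, $\delta_0$ can be chosen so that all these models have the same unique optimal action at every state and step.*

*Proof.* Let $T$ be the Bellman operator of $M$. By Eq. (1), the vector $T^n(b+w)-n\bar r-b$ lies entrywise between $(P^*)^nw$ and $\max w$. For $n=n_0$, its span is therefore at most $(1-c)\,\mathrm{sp}(w)$.

Let $T'$ be the operator of a model within $\delta_0$. For $n\le n_0$,
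$$\|T'^n(b+w)-T^n(b+w)\|_\infty\le C\delta_0(1+\mathrm{sp}(w)).$$
For small $\delta_0$, iteration gives $\mathrm{sp}(T'^n0-b)\le C(1-c/2)^{n/n_0}+C\delta_0$. So for large $n$ and small $\delta_0$, the gaps are as close as we wish to those in Eq. (1), which are positive outside $O$.

If $M$ is strict, each $O(s)$ is a singleton, since its actions have equal transitions and rewards. The last $n_1$ steps are handled by continuity. $\square$

The next two lemmas are the usual large-deviation estimates, adapted to controlled chains.

**Lemma C.2.** *Let $z$ be a unit circulation and $\eta>0$. There are $\delta>0$ and a set $\mathcal P$ of stationary randomized policies, of positive volume and with entries bounded away from zero, with the following property. For all large $n$, every $M^\circ\in\mathcal N_\delta$, every starting state and every $\sigma\in\mathcal P$, an $n$-step path satisfies*
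$$\Pr\big[\,|r^\circ(\tau)-n\,r(z)|\le\eta n\,\big]\ge e^{-(D(z)+\eta)n}.$$
*If $z$ is supported on optimal edges, the same holds for every policy that uses only actions in $O$.*

*Proof.* By continuity, we may assume that $z$ is positive on all edges, or on all optimal edges in the second case. To arrange this, mix in a little of the stationary distribution of the corresponding uniform policy.

Let $\sigma_z(a|s)\propto z(s,a)$ and $p_z(s'|s,a)=z(s,a,s')/z(s,a)$. The chain $(\sigma_z,p_z)$ is irreducible and has stationary edge distribution $z$. By the ergodic theorem, with probability tending to one its path has reward $nr(z)+o(n)$ and log-likelihood ratio $nD(z)+o(n)$ against $(\sigma_z,p)$. Changing measure proves the bound for $\sigma_z$ in $M$, with $\eta/3$ in place of $\eta$. In the second case, all policies within $O$ have the same reward law in $M$, so the bound holds for each of them.

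Take $\mathcal P=\{\sigma:\sigma\ge e^{-\eta/3}\sigma_z\}$ in the first case. Choose $\delta\le\eta/3$ so small that $p^\circ\ge e^{-\eta/3}p$. These changes multiply the probability of each path by at least $e^{-2\eta n/3}$, and move its reward by at most $\delta n$. $\square$

**Lemma C.3.** *Under any policy and from any state of $M$, a path of $|\nu|$ steps has edge counts $\nu$ with probability at most $e^{-D(\nu)}$.*

*Proof.* Replace $p(s'|s,a)$ by $\nu(s,a,s')/\nu(s,a)$ wherever $\nu(s,a)>0$, and keep the policy. This multiplies the probability of every path with counts $\nu$ by $e^{D(\nu)}$. The new probabilities sum to at most one. $\square$

**Lemma C.4.** *Let $n_2=2n_0+1$. There is $c>0$ such that, for every $v\in\mathbb R^{SA}$, every path can be extended by $n_2$ edges to a path $\tau$ with $|v(\tau)|\ge c\|v\|_\infty$.*

*Proof.* Let $s$ be the endpoint of the given path. Let $\|v\|_s$ be the largest difference between the $v$-sums of two $n_2$-step paths from $s$. This seminorm vanishes on constant vectors.

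Conversely, suppose $\|v\|_s=0$. One can return to $s$ in exactly $n_0$ steps and in exactly $n_0+1$ steps. Hence all paths from $s$ of length $n_0+1$ have a common sum $F_1$, and all those of length $n_0$ have a common sum $F_0$. Every state $s'$ is reachable from $s$ in exactly $n_0$ steps, so $v(s',a)=F_1-F_0$ for all $(s',a)$. Thus $v$ is constant, and equivalence of norms modulo constants gives $\|v\|_s\ge c\,\mathrm{sp}(v)$.

If $\mathrm{sp}(v)\ge\|v\|_\infty/2$, one of the two extensions attaining $\|v\|_s$ works. Otherwise, all entries of $v$ have the same sign and magnitude at least $\|v\|_\infty/2$, and any extension works. $\square$
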